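# The maximal attainable accuracy of pipelined BiCGStab can be a fractional power of the machine precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** The true residual of the pipelined BiCGStab method often stops decreasing early and then grows again. We show that an error in the first matrix-vector product adds a point mass at the origin to the moment functional that defines the coefficients of the method. On every symmetric positive definite system with condition number $\kappa$, scaling this product by $1-\epsilon$ and continuing exactly gives a relative residual of at least $\epsilon^2/(\kappa\varrho^2)-\varrho^2-\epsilon$, where $\varrho$ is the relative MINRES residual of the previous step.

We then admit all rounding errors, for unpreconditioned tridiagonal Toeplitz systems with condition number close to one and for sufficiently small machine precision $\epsilon$. For each $\gamma\in(0,1)$ there are such systems on which the worst-case attainable accuracy is $\epsilon^\gamma$, up to an arbitrarily small error in the exponent. For suitable entries we determine the residual history in binary round-to-nearest arithmetic over an explicit range of iterations: it falls to about $\epsilon^\gamma$ and then rises by a power of $\epsilon$. If $\gamma>1/2$, classic BiCGStab reaches $O(\epsilon\log(1/\epsilon))$ on the same systems for all rounding errors, and so does a pipelined variant with different dot-products.

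## 1. Introduction

The BiCGStab method [3] is a standard Krylov subspace solver for large unsymmetric systems $Ax=b$. On parallel hardware its speed is limited by the global reductions needed for dot-products. The pipelined variant p-BiCGStab of Cools and Vanroose [2] overlaps these reductions with matrix-vector products, at the price of extra recurrence relations.

Cools [1] analyzed the gap between the true and the recursively computed residual of p-BiCGStab, following related work on classic [6] and pipelined [4, 5] methods. The gap is a sum of local rounding errors multiplied by *error propagation matrices*, whose entries are products of the computed coefficients. In the experiments of [1] these matrices grow exponentially beyond the stagnation point, and the true residual increases.

The resulting bound is $\epsilon$ times an amplification factor. That factor is itself computed in finite precision, so it depends on $\epsilon$. This raises the question studied here: *on well-conditioned problems, is the maximal attainable accuracy of p-BiCGStab proportional to $\epsilon$ at all?* The answer is no. In the standard rounding model no positive power of $\epsilon$ is guaranteed, and nearly half of the digits can be lost on problems that classic BiCGStab provably solves to almost full accuracy.

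Several earlier works are close in spirit. Greenbaum [7] interpreted finite precision CG as exact CG for a modified spectral measure. Greenbaum, Liu and Chen [8] observed that pipelined CG can produce Ritz values outside the spectral interval. Sleijpen and van der Vorst [9] studied the accuracy of the coefficients in classic BiCGStab, and Tong and Ye [10] bounded finite precision BiCG residuals in terms of computed quantities. Sinha [18] gave exact rounding examples for symmetric methods with condition numbers of order $1/\epsilon$ or larger. Proposed remedies for pipelining include residual replacement [1, 2], accurate dot-products [11] and, for CG, shifted recurrences [12]. To our knowledge, no earlier work determines the computed p-BiCGStab coefficients a priori or proves a lower bound on the true residual of this method. We use two known tools: Uvarov's formula for adding a point mass to a functional [13], and an identity for bilinear forms of the kind studied by Strakoš and Tichý [14].

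Section 2 introduces the algorithms and a polynomial notation. Section 3 describes the effect of one inexact product in closed form. Section 4 contains the main theorem, in which all rounding errors are present. Section 5 modifies the dot-products so that the point mass disappears, and Section 6 concludes.

## 2. The BiCGStab recurrence relations and their moment functional

We use the model $\mathrm{fl}(x\circ y)=(x\circ y)(1+\xi)$ with $|\xi|\le\epsilon$, without underflow or overflow. Operations with a zero operand are exact. A *run* is an execution of an algorithm with any admissible choice of the $\xi$. Computed quantities carry a bar, $A$ is a real nonsingular $N\times N$ matrix, and $\|\cdot\|$ is the 2-norm. We write
$$\langle v\rangle=(r_0,v)/(r_0,r_0),\qquad L(F)=\langle F(A)r_0\rangle$$
for vectors $v$ and polynomials $F$, where $r_0=b-Ax_0$.

### 2.1. The classic and the pipelined algorithm

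Both algorithms set $\beta_0=0$ and compute
$$
\begin{aligned}
p_i&=r_i+\beta_i(p_{i-1}-\omega_{i-1}s_{i-1}),& q_i&=r_i-\alpha_is_i,\\
x_{i+1}&=x_i+\alpha_ip_i+\omega_iq_i,& r_{i+1}&=q_i-\omega_iy_i,
\end{aligned}\tag{1}
$$
$$\omega_i=\frac{(q_i,y_i)}{(y_i,y_i)},\qquad \beta_{i+1}=\frac{\alpha_i}{\omega_i}\,\frac{(r_0,r_{i+1})}{(r_0,r_i)}.\tag{2}$$
Classic BiCGStab uses $s_i=Ap_i$, $y_i=Aq_i$ and $\alpha_i=(r_0,r_i)/(r_0,s_i)$. The pipelined algorithm [2, Algorithm 9] instead computes the products $w_0=Ar_0$, $t_i=Aw_i$, $v_i=Az_i$, and
$$
\begin{aligned}
s_i&=w_i+\beta_i(s_{i-1}-\omega_{i-1}z_{i-1}),& y_i&=w_i-\alpha_iz_i,\\
z_i&=t_i+\beta_i(z_{i-1}-\omega_{i-1}v_{i-1}),& w_{i+1}&=y_i-\omega_i(t_i-\alpha_iv_i),
\end{aligned}\tag{3}
$$
$$\alpha_i=\frac{(r_0,r_i)}{(r_0,w_i)+\beta_i(r_0,s_{i-1})-\beta_i\omega_{i-1}(r_0,z_{i-1})}.\tag{4}$$

As in [1], define the gaps
$$\Delta^r_i=b-A\bar x_i-\bar r_i,\quad \Delta^s_i=A\bar p_i-\bar s_i,\quad \Delta^w_i=A\bar r_i-\bar w_i,\quad \Delta^z_i=A\bar s_i-\bar z_i.$$
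Up to local rounding errors they satisfy
$$
\begin{aligned}
\Delta^z_{i+1}&=\bar\beta_{i+1}\Delta^z_i,&
\Delta^s_{i+1}&=\Delta^w_{i+1}+\bar\beta_{i+1}(\Delta^s_i-\bar\omega_i\Delta^z_i),\\
\Delta^w_{i+1}&=\Delta^w_i-\bar\alpha_i\Delta^z_i,&
\Delta^r_{i+1}&=\Delta^r_i-\bar\alpha_i\Delta^s_i-\bar\omega_i(\Delta^w_i-\bar\alpha_i\Delta^z_i).
\end{aligned}\tag{5}
$$

### 2.2. Expressing the recurrences in polynomial notation

For a given run put
$$\bar d_i=1/\bar\alpha_i,\qquad \theta_i=1/\bar\omega_i,\qquad \bar f_i=\bar\beta_{i+1}/\bar\alpha_i,\qquad \Gamma_i=\prod_{j<i}\bar\alpha_j\bar\omega_j .$$
The values in exact arithmetic are denoted by $d_i$ and $f_i$. Define $R_0=1$, $S_0=\lambda$ and
$$
\begin{pmatrix}R_{i+1}\\S_{i+1}\end{pmatrix}=\mathcal M_i(\lambda)\begin{pmatrix}R_i\\S_i\end{pmatrix},\qquad
\mathcal M_i(\lambda)=(\theta_i-\lambda)\begin{pmatrix}\bar d_i&-1\\ \lambda\bar d_i&\bar f_i-\lambda\end{pmatrix}.\tag{6}
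$$
The polynomials $R_i$ and $S_i$ are monic of degrees $2i$ and $2i+1$, with $R_i(0)=1/\Gamma_i$ and $S_i(0)=0$.

Up to local rounding errors, $\mathcal M_i(A)$ advances the pair $(\bar r_i,\bar s_i)/\Gamma_i$ in the classic algorithm. In the pipelined algorithm it advances $(\bar w_i,\bar z_i)/\Gamma_i$, while by (5) the pair $(\Delta^w_i,\Delta^z_i)/\Gamma_i$ is advanced by $\mathcal M_i(0)$. The gaps therefore behave like a component of the residual belonging to the eigenvalue zero.

**Lemma 1.** *Let $\Lambda$ be a linear functional on the polynomials up to some degree such that, whenever defined,*
$$\Lambda(S_i)=\bar d_i\,\Lambda(R_i),\qquad \Lambda(R_{i+1})=\bar f_i\,\Lambda(S_i).\tag{7}$$
*Then $R_i=\pi_i\prod_{j<i}(\lambda-\theta_j)$, where the $\pi_i$ are monic orthogonal polynomials for $\Lambda$. The numbers $\Lambda(R_i)$ and $\Lambda(S_i)$ are the successive pivots of the Hankel matrices $[\Lambda(\lambda^{j+l})]$ and $[\Lambda(\lambda^{j+l+1})]$. When these matrices are positive definite, the pivots are the minima of $\Lambda(F^2)$ and $\Lambda(\lambda F^2)$ over monic $F$ of degree $i$.*

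*Proof.* Extend the scalar sequences arbitrarily. Put $\pi_0=\tilde\pi_0=1$ and
$$\pi_{i+1}=\lambda\tilde\pi_i-\bar d_i\pi_i,\qquad \tilde\pi_{i+1}=\pi_{i+1}-\bar f_i\tilde\pi_i .$$
By (6), $(R_i,S_i)=(\pi_i,\lambda\tilde\pi_i)\prod_{j<i}(\lambda-\theta_j)$. Moreover, with $\bar f_{-1}=0$,
$$\lambda\pi_i=\pi_{i+1}+(\bar d_i+\bar f_{i-1})\pi_i+\bar d_{i-1}\bar f_{i-1}\pi_{i-1}.\tag{8}$$

Following Favard, define $\Lambda'$ by $\Lambda'(1)=\Lambda(1)$ and $\Lambda'(\pi_i)=0$ for $i\ge1$. Then (8) gives $\Lambda'(\lambda^j\pi_i)=0$ for $j<i$, and $\Lambda'(\lambda^i\pi_i)=\Lambda(1)\prod_{j<i}\bar d_j\bar f_j$. Since $\lambda\tilde\pi_i=\pi_{i+1}+\bar d_i\pi_i$, the $\tilde\pi_i$ are orthogonal for $\Lambda'(\lambda\,\cdot)$, and $\Lambda'$ satisfies (7).

The $R_i$ and $S_i$ form a basis, so $\Lambda=\Lambda'$. Hence $\Lambda(R_i)=\Lambda(\pi_i^2)$ and $\Lambda(S_i)=\Lambda(\lambda\tilde\pi_i^2)$, which implies the claims. ∎

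Thus $\Lambda$ determines $\bar\alpha_i$ and $\bar\beta_i$ independently of the $\bar\omega_j$. We call them the *coefficients of* $\Lambda$. The exact $\alpha_i,\beta_i$ are the coefficients of $L$.

## 3. Stability analysis for p-BiCGStab with one inexact product

For a real number $m$ define
$$L_m(F)=L(F)+mF(0),\qquad h_i=\beta_1\cdots\beta_i,\qquad K_i=\sum_{j=0}^i\frac1{h_j},\qquad \tau_i=1+mK_i,$$
with $h_0=1$ and $\tau_{-1}=1$. The next lemma is Uvarov's formula [13] in this notation.

**Lemma 2.** *As long as the pivots of $L$ and the $\tau_i$ are nonzero, the coefficients of $L_m$ are $\alpha_i\tau_i/\tau_{i-1}$ and $\beta_i\tau_i/\tau_{i-2}$.*

*Proof.* The second Hankel matrix does not depend on $m$, and the first receives a rank-one update. The orthogonal polynomials of $L$ satisfy $\pi_j(0)^2/L(\pi_j^2)=\prod_{l<j}d_l/f_l=1/h_j$. The leading minor of order $i+1$ is therefore multiplied by $\tau_i$. By (7), $d_i$ is multiplied by $\tau_{i-1}/\tau_i$ and $f_i$ by $\tau_{i+1}/\tau_i$. ∎

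**Theorem 1.** *Suppose that p-BiCGStab computes $\bar w_0=A(r_0-g)$ for some vector $g$ and makes no other error. Until breakdown, $\bar\alpha_i$ and $\bar\beta_i$ are the coefficients of*
$$\Lambda(F)=\langle F(A)(r_0-g)\rangle+\langle g\rangle F(0).$$
*In particular, consider the run in which the only error is*
$$\bar w_0=(1-\epsilon)Ar_0,\tag{9}$$
*and put $m=\epsilon/(1-\epsilon)$. Until this run or the exact one breaks down,*
$$\bar\alpha_i=\alpha_i\frac{\tau_i}{\tau_{i-1}},\qquad \bar\beta_i=\beta_i\frac{\tau_i}{\tau_{i-2}},\qquad \langle\bar x_n-x_0\rangle=(1-\epsilon)\sum_{j<n}\alpha_jh_j\tau_j^2.\tag{10}$$

*Proof.* We have $(\bar w_i,\bar z_i)=\Gamma_i(R_i(A)\bar w_0,S_i(A)\bar w_0)$, and (5) gives $\Delta^w_i=Ag$ and $\Delta^z_i=0$. Hence
$$\bar r_i/\Gamma_i=R_i(A)(r_0-g)+R_i(0)g,\qquad \bar s_i/\Gamma_i=S_i(A)(r_0-g)+S_i(0)g .$$
The denominator in (4) equals $(r_0,\bar s_i)$, so (2) and (4) are exactly the relations (7).

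Under (9) we have $\Lambda=(1-\epsilon)L_m$, and Lemma 2 gives the coefficients. Finally, (2) and (4) imply $\langle\bar q_j\rangle=0$ and $\langle\bar r_{j+1}-\bar\beta_{j+1}\bar\omega_j\bar s_j\rangle=0$. By (1), $\langle\bar p_j\rangle=\bar\beta_1\cdots\bar\beta_j$ and
$$\langle\bar x_{j+1}-\bar x_j\rangle=\bar\alpha_j\bar\beta_1\cdots\bar\beta_j=\alpha_jh_j\tau_j^2/\tau_0 .\qquad∎$$

For this run, the entries of the propagation matrix $\mathcal B$ of [1] are
$$\bar\beta_{i+1}\cdots\bar\beta_j=\frac{h_j\tau_j\tau_{j-1}}{h_i\tau_i\tau_{i-1}}.$$
If $h_j$ decreases geometrically, they start to *grow* geometrically once $h_j$ falls below $\epsilon$. The growth reaches the true residual.

**Corollary 1.** *Let $A$ be symmetric positive definite with condition number $\kappa$. Let $\varrho_j$ be the relative residual norm after $j$ steps of exact MINRES. Every iterate $\bar x_n$, $n\ge1$, of the run (9) satisfies*
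$$\frac{\|b-A\bar x_n\|}{\|r_0\|}\ \ge\ \frac{\epsilon^2}{\kappa\,\varrho_{n-1}^2}-\varrho_{n-1}^2-\epsilon .$$

*Proof.* Let $k$ be the dimension of the full Krylov subspace of $r_0$. The second Hankel matrix has rank $k$, so the denominator of $\bar\alpha_k$ vanishes and $n\le k$.

Here $\alpha_j,\beta_j$ are the CG coefficients. We use the classical relations [17]
$$\alpha_j\ge\frac1{\lambda_{\max}},\qquad K_j=\varrho_j^{-2},\qquad \sum_{n\le j<k}\alpha_jh_j=\frac{\|x-x_n^{\rm CG}\|_A^2}{\|r_0\|^2}.$$
For $n=0$ the sum equals $\langle x-x_0\rangle\le1/\lambda_{\min}$. For $n\ge1$ it is at most $\varrho_{n-1}^2/\lambda_{\min}$, by the optimality of CG. Since $h_j(\tau_j^2-1)\ge m^2/h_j$ and $(1-\epsilon)m^2\ge\epsilon^2$, formula (10) gives
$$\langle\bar x_n-x\rangle\ \ge\ \frac{\epsilon^2K_{n-1}}{\lambda_{\max}}-\frac1{\lambda_{\min}}\Big(\frac1{K_{n-1}}+\epsilon\Big).\tag{11}$$
The left side is at most $\|b-A\bar x_n\|/(\lambda_{\min}\|r_0\|)$. ∎

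The faster MINRES converges, the faster this lower bound grows.

## 4. Stability analysis in the presence of all rounding errors

### 4.1. The model problem and the main result

Fix $0<\gamma<1$. We consider the convection–diffusion–reaction stencil
$$A=\operatorname{tridiag}(-a,\,1,\,-c),\qquad b=e_1,\qquad x_0=0,$$
with $-a$ below the diagonal and $0<c<a$. We assume that
$$\tfrac18a^{2/\gamma}\le\sigma:=ac\le a^{2/\gamma},\qquad N\ge5n_*,\qquad\text{where } n_*:=\frac{\log\epsilon}{\log\sigma}.\tag{12}$$
Since $\|A-I\|\le2a$, the condition number tends to one as $a\to0$. Define
$$\phi(\rho)=\min\{\gamma\rho,\ 1-(1-\gamma)\rho,\ 2-\rho\}.$$
This function increases up to $\phi(1)=\gamma$ and decreases afterwards.

**Theorem 2.** *Let $0<\eta<\gamma<1$. For every sufficiently small $a>0$ there is $\epsilon_0>0$ such that the following statements hold for all $\epsilon\le\epsilon_0$ and all $c,N$ satisfying (12).*

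*(a) Every run of p-BiCGStab has an iterate with $\|b-A\bar x_n\|\le\epsilon^{\gamma-\eta}$.*

*(b) In every run of p-BiCGStab in which the first entry of $\Delta^w_1$ is at least $\epsilon/2$, the iterates with $n\le(1+\gamma-\eta)n_*$ exist and satisfy*
$$\epsilon^{\phi(n/n_*)+\eta}\ \le\ \|b-A\bar x_n\|\ \le\ \epsilon^{\phi(n/n_*)-\eta}.$$

*(c) In the run (9), all iterates satisfy $\|b-A\bar x_n\|\ge\epsilon^{\gamma+\eta}$, with no restriction on $n$.*

*(d) If $\gamma>1/2$, every run of classic BiCGStab has an iterate with $n\le(1/\gamma+\eta)n_*$ and $\|b-A\bar x_n\|=O(\epsilon\log(1/\epsilon))$.*

By (a) and (c), the worst-case attainable accuracy of p-BiCGStab lies between $\epsilon^{\gamma+\eta}$ and $\epsilon^{\gamma-\eta}$. We may take $N=O(\log(1/\epsilon))$ and $\gamma$ arbitrarily small. Hence no bound of the form $\mathrm{poly}(N)\,\epsilon^{\gamma'}$ with $\gamma'>0$ holds in this model, even for matrices near the identity. Section 4.6 verifies the hypothesis of (b) in round-to-nearest arithmetic.

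The proof is an induction over the computed scalars. Crude bounds on them control the vectors (Section 4.2), and the vectors control the moments of the underlying functional (Section 4.3). The moments then give sharp estimates for the scalars, including the next one (Section 4.4).

**Conventions.** Fix $\nu>0$ with $10\nu\le\min\{\eta,1-\gamma\}$, and also $10\nu\le2-1/\gamma$ if $\gamma>1/2$. The letter $C$ denotes absolute constants. Constants in $O(\cdot)$ and $\lesssim$ may depend on $\gamma,\eta,a$, but not on $\epsilon,c,N$, the iteration or the run.

We write $X\preceq Y$ for $X\lesssim C^{n_*}Y$, and $X\asymp Y$ if this holds in both directions. Only finitely many constants $C$ occur, and $C^{n_*}=\epsilon^{-\log C/\log(1/\sigma)}$. We can therefore take $a$ so small that $X\preceq Y$ implies $X\le\epsilon^{-\nu}Y$ for small $\epsilon$. We also require $a\le1/100$ and $4\sqrt\sigma\le a$.

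Iteration indices are at most $2n_*+1$ unless stated otherwise. With $\rho=n/n_*$ we have $\sigma^n=\epsilon^\rho$ and $a^{2n}\asymp\epsilon^{\gamma\rho}$. Each case uses two indices $n_0\le n_1$:

| Case | $n_0$ | $n_1$ |
|---|---|---|
| (a) | $\lfloor(1-2\nu)n_*\rfloor$ | $n_0$ |
| (b) | $\lfloor(1-2\nu)n_*\rfloor$ | $\lfloor(1+\gamma-\eta)n_*\rfloor$ |
| (d) | $\lceil(1+\nu)n_*/\gamma\rceil$ | $n_0$ |

In all three cases
$$\zeta:=\epsilon\,a^{2n_0}\sigma^{-n_1}\preceq\epsilon^{2\nu}.\tag{13}$$
Indeed, the exponent of $\epsilon$ is at least $\eta-2\nu$ in (a) and (b), and at least $2-1/\gamma-\nu$ in (d).

**The exact coefficients.** A diagonal similarity fixing $e_1$ turns $A$ into $\operatorname{tridiag}(-\sqrt\sigma,1,-\sqrt\sigma)$. Thus $L$ is given by a probability measure on $[1-2\sqrt\sigma,1+2\sqrt\sigma]$. Comparison with (8) gives $d_0=1$, $d_{i+1}+f_i=1$ and $d_if_i=\sigma$. Consequently
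$$1-2\sigma\le d_i\le1,\qquad \sigma\le f_i,\beta_{i+1}\le2\sigma,\qquad (2\sigma)^{-i}\le\frac1{h_i}\le K_i\le\frac2{h_i}\le2\sigma^{-i}.\tag{14}$$

**The last nonzero entries.** In any run, $\bar r_i,\bar p_i$ vanish beyond entry $2i+1$. The vectors $\bar s_i,\bar w_i,\bar q_i,\bar x_{i+1}$ vanish beyond entry $2i+2$, and $\bar z_i,\bar y_i$ beyond entry $2i+3$. Only one term of each recurrence contributes to the last entry, so that entry is a product with relative error $O((i+1)\epsilon)$. Reading off entry $2n+3$ of $\bar y_n$ and entry $2n+1$ of $b-A\bar x_n$ gives
$$\|\bar y_n\|\ge\tfrac12a^{2n+2}|\bar\alpha_n\Gamma_n|,\qquad \|b-A\bar x_n\|\ge\tfrac12a^{2n}|\Gamma_n|.\tag{15}$$

### 4.2. Local rounding errors in the vector recurrences

Put $a_i=a$ for $i<n_0$ and $a_i=1$ for $i\ge n_0$. Let $V_0=1$ and $V_{i+1}=80a_i^2V_i$, so that $V_i\asymp a^{2\min(i,n_0)}$. The crude bounds on the scalars are
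$$\bar d_i>0,\qquad |\bar d_i-1|\le a_i,\qquad |\theta_i-1|\le3a,\qquad 0<\bar f_i\le2a_i^2.\tag{B}$$

**Lemma 3.** *Assume (B) for $i<n$. For the pipelined recurrences assume also that $V_i\Gamma_i\ge\epsilon\sqrt{\log(1/\epsilon)}$ for $i<n$, and put $g=A^{-1}\Delta^w_{\min(n,n_0)}$. For the classic algorithm put $g=0$ and omit $\bar w_i,\bar z_i$ below.*

*Then $\|g\|\lesssim\epsilon$. For $i\le n$ the vectors $\bar r_i,\bar s_i,\bar w_i,\bar z_i$ have norm at most $8V_i\Gamma_i$, and up to errors $O(\epsilon V_i\Gamma_i)$,*
$$
\begin{aligned}
\bar r_i&=\Gamma_iR_i(A)e_1+g,& \bar s_i&=\Gamma_iS_i(A)e_1,\\
\bar w_i&=\Gamma_iAR_i(A)e_1,& \bar z_i&=\Gamma_iAS_i(A)e_1.
\end{aligned}\tag{16}
$$
*The statements on $g$, $\bar r_n$ and $\bar w_n$ need no assumption on $\bar f_{n-1}$.*

*Proof.* On pairs of vectors use the norm $\|(r,s)\|_i=\max\{\|r\|,\|s-r\|/a_i\}$. Suppose this norm is one. Then $r'=\bar d_ir-s$ and $s'=Ar'+\bar f_is$ satisfy $\|r'\|\le2a_i$ and $\|s'-r'\|\le8a_i^2$. Since $\|\theta_iI-A\|\le5a$,
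$$\|\mathcal M_i(A)(r,s)\|_{i+1}\le40a_i^2\,\|(r,s)\|_i .$$
This factor is half of $V_{i+1}/V_i$.

Suppose the bound $8V_j\Gamma_j$ holds for $j<i$. After division by $\Gamma_{j+1}$, the coefficients in step $j$ are products of at most two of $\bar d_j,\theta_j,\bar f_j$, and so are at most $4$. The scaled local errors are therefore at most $C\epsilon V_j\lesssim\epsilon V_{j+1}$. Summing a geometric series gives the second line of (16). In the classic algorithm, where $\|\bar p_j\|\le2\|\bar s_j\|$, it gives the first line. Moreover, $R_i(A)e_1$ and $S_i(A)e_1$ have norm at most $4V_i$.

For the pipelined recurrences, (5) and $\theta_j\bar f_j\le4a_j^2$ give in the same way
$$\|\Delta^z_j\|\lesssim\epsilon V_j\Gamma_j,\qquad \|\Delta^w_j-\Delta^w_{j-1}\|\lesssim\epsilon V_j\Gamma_j\qquad(j\le i),$$
where $\Delta^w_{-1}=0$. The ratio $V_{j+1}\Gamma_{j+1}/(V_j\Gamma_j)$ lies in $[40a^2,160a^2]$ for $j<n_0$ and is at least $20$ afterwards. Hence
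$$\|\Delta^w_i\|\lesssim\epsilon+\epsilon V_i\Gamma_i=o(V_i\Gamma_i).$$
Since $\bar r_i=A^{-1}(\bar w_i+\Delta^w_i)$ and $\bar s_i=A^{-1}(\bar z_i+\Delta^z_i)$, the bound $8V_i\Gamma_i$ follows.

The same geometric sums give $\|g\|\lesssim\epsilon$ and $\|\Delta^w_i-Ag\|\lesssim\epsilon V_i\Gamma_i$, which proves (16). Finally, $\bar r_n$ and $\bar w_n$ involve only the first row of $\mathcal M_{n-1}$. ∎

We record two consequences under the hypotheses of the lemma.

First, the residual gap satisfies
$$\|\Delta^r_n\|\preceq\epsilon\Gamma_n,\qquad\text{and}\qquad \|\Delta^r_n\|+\|\Delta^s_n\|\lesssim(n+1)\epsilon\quad\text{if } n\le n_0.\tag{17}$$
For the first bound, divide (1) and (5) by $\Gamma_{i+1}$. All coefficients are then bounded by an absolute constant, so the scaled vectors are $O(C^i)$ and the scaled gaps are $O(\epsilon C^i)$. For the second bound, note that $\bar\alpha_i,\bar\omega_i\le2$ and $\bar\beta_{i+1}\le3a^2$ when $i<n_0$. The updates decrease geometrically, $\bar x_i$ is bounded, and $\Delta^w_i,\Delta^z_i,\Delta^s_i$ are $O(\epsilon)$. Each step thus adds $O(\epsilon)$ to $\Delta^r_i$. In the classic algorithm only local errors are added.

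Second, the mass $m:=\langle g\rangle$ is essentially decided in the first iteration. For $j<n_0$ the local errors in $\Delta^z_j$ and $\Delta^w_{j+1}$ are at most $C\epsilon(160a^2)^j$. By (5), a bound of the same form holds for $\|\Delta^z_j\|$ and $\|\Delta^w_{j+1}-\Delta^w_j\|$. Since $\|A^{-1}-I\|\le3a$, for $n\ge1$ we obtain
$$|m-\langle\Delta^w_1\rangle|\le Ca\epsilon .$$
In case (b) we therefore have $\epsilon/4\le m\lesssim\epsilon$.

### 4.3. The moments of the computed functional

Let $\bar L$ be the functional defined by $\bar L(1)=1$ and (7). If the denominator of $\bar\alpha_n$ vanishes, we set $\bar d_n=0$. The next lemma is a backward error result: the run has exactly the coefficients of a functional close to $L_m$. Its proof converts modified moments into ordinary moments; see [16] for this circle of ideas.

**Lemma 4.** *Under the hypotheses of Lemma 3, $E=\bar L-L_m$ satisfies*
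$$|E((\lambda-1)^k)|\lesssim\epsilon\,170^k\,a^{\min(k,2n_0)},\qquad 0\le k\le2n+1 .$$
*For $k\le2n$ no assumption on $\bar f_{n-1}$ is needed.*

*Proof.* The formula for $\bar\beta$ telescopes, and the computed denominator of $\bar\alpha_i$ is $\langle\bar s_i\rangle+O(\epsilon V_i\Gamma_i)$. Therefore
$$\bar L(R_i)=(1+O(i\epsilon))\frac{\langle\bar r_i\rangle}{\Gamma_i},\qquad \bar d_i\langle\bar r_i\rangle=\langle\bar s_i\rangle+O(\epsilon V_i\Gamma_i).\tag{18}$$
Put $W_i=2^iV_i$. Since $R_i(0)=1/\Gamma_i$ and $S_i(0)=0$, equations (16) and (18) give
$$|E(R_i)|+|E(S_i)|\lesssim\epsilon W_i .$$

Let $u=\lambda-1$ and $D_i=S_i-R_i$. Define a norm on polynomials by
$$\Big\|\sum_i(c_iR_i+c_i'D_i)\Big\|_W=\sum_iW_i\,(|c_i|+a_i|c_i'|).$$
Then $|E(F)|\lesssim\epsilon\|F\|_W$, so it remains to bound $\|u^k\|_W$. Rearranging (6) gives $uR_0=D_0$ and
$$
\begin{aligned}
uR_{i+1}&=D_{i+1}+\bar f_iR_{i+1}+\bar f_i\bar d_i\,(u+1-\theta_i)R_i,\\
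uD_i&=R_{i+1}+(\bar d_i-1)\,uR_i+(\theta_i-1)\big(D_i-(\bar d_i-1)R_i\big).
\end{aligned}
$$

We have $W_{i+1}=160a_i^2W_i$ and $\bar f_i\bar d_i\le4a_i^2$. If $\|uR_i\|_W\le4a_iW_i$, the first identity yields
$$\|uR_{i+1}\|_W\le\big(a_{i+1}+2a_i^2+\tfrac{28}{160}a_i\big)W_{i+1}\le4a_{i+1}W_{i+1}.$$
So this bound holds throughout. The second identity then gives
$$\|uD_i\|_W\le(160+4+6)a_i^2W_i=170a_i\|D_i\|_W .$$
Multiplication by $u$ thus has norm at most $170a_i$ on polynomials of degree at most $2i+1$. Starting from $\|1\|_W=1$ proves the estimate. The expansion of $u^k$ for $k\le2n$ does not involve $\bar f_{n-1}$. ∎

### 4.4. The computed scalar coefficients

**Lemma 5.** *In cases (a), (b) and (d), the hypotheses of Lemma 3 hold with $n=n_1$. For $i<n_1$, with $\tau_i=1+mK_i$,*
$$\bar d_i=d_i\frac{\tau_{i-1}}{\tau_i}\big(1+O(\epsilon^\nu)\big),\qquad \bar f_i=f_i\frac{\tau_{i+1}}{\tau_i}\big(1+O(\epsilon^\nu)\big).\tag{19}$$
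*In cases (a) and (b), for $n\le n_1$ and $\rho=n/n_*$,*
$$\Gamma_n\asymp\max\{1,\epsilon^{1-\rho}\},\qquad a^{2n}\Gamma_n\succeq\epsilon^\gamma.\tag{20}$$

*Proof.* We establish (B) in the order $\bar d_0,\theta_0,\bar f_0,\bar d_1,\dots$. At each stage (19) is derived anew from the hypotheses of Lemma 3, so its constant does not grow along the induction.

*The scalars $\bar f_{n-1}$ and $\bar d_n$.* Apply Lemma 4, with $k\le2n$ for the first scalar and $k\le2n+1$ for the second. The sequence $a^{\min(k,2n_0)}\sigma^{-k/2}$ is increasing, so
$$|E(u^k)|\preceq\zeta\sigma^{k/2}.$$

In the variable $X=u/\sqrt\sigma$, the orthonormal polynomials of $L$ satisfy $U_{j+1}=XU_j-U_{j-1}$. The moduli of their coefficients sum to at most $2^j$. For $F$ of degree at most $n$, the corresponding sum is therefore at most $2^{n+1}L(F^2)^{1/2}$. Whenever the degrees are in range, (13) now gives
$$|E(F^2)|,\ |E(\lambda F^2)|\ \le\ \epsilon^\nu L(F^2).\tag{21}$$

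If $n\le n_0$, then $|m|K_n\lesssim\epsilon^{2\nu}$, and $F(0)^2\le K_nL(F^2)$ by the Cauchy–Schwarz inequality. If $n>n_0$, we are in case (b) and $m>0$. In both situations $L_m(F^2)$ and $L_m(\lambda F^2)$ are at least $L(F^2)/2$.

The quadratic forms of $\bar L$ thus equal those of $L_m$ up to factors $1+O(\epsilon^\nu)$, and so do their minima over monic polynomials. Lemmas 1 and 2 give (19).

For $n\le n_0$ all the $\tau_i$ involved are $1+o(1)$, and (14) implies (B). For $m>0$ we have
$$0<d_i\frac{\tau_{i-1}}{\tau_i}\le1,\qquad 0<f_i\frac{\tau_{i+1}}{\tau_i}\le f_i\Big(1+\frac{h_i}{h_{i+1}}\Big)=f_i+d_i\le1+2\sigma,$$
which implies (B) when $a_i=1$.

*The scalar $\theta_n$.* In cases (a) and (b), the estimates already obtained give $\Gamma_n\asymp\tau_{n-1}\asymp\max\{1,\epsilon^{1-\rho}\}$. Since $\max\{1,Y\}\ge Y^\gamma$, this proves (20). It also gives
$$V_n\Gamma_n\ge a^{2n}\Gamma_n\ge\epsilon^{\gamma+\nu},$$
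which supplies the additional hypothesis of Lemma 3 for the next stage.

By Lemma 3,
$$\|A\bar q_n-\bar y_n\|\lesssim\epsilon+\epsilon V_n\Gamma_n\bar\alpha_n.\tag{22}$$
Combining (15), (20) and $n_1-n_0\le n_*$, we obtain
$$\frac{\|A\bar q_n-\bar y_n\|}{\|\bar y_n\|}\preceq\epsilon^{1-\gamma}+\epsilon\,a^{-2(n_1-n_0)}\preceq\epsilon^{1-\gamma}.$$
This ratio is therefore $o(1)$. In case (d) it is $O(\epsilon)$, and $\bar y_n\ne0$ by (15).

The dot-products have $O(n+1)$ nonzero terms, so
$$\bar\omega_n=\frac{(A^{-1}\bar y_n,\bar y_n)}{(\bar y_n,\bar y_n)}+o(1).$$
As $\|A^{-1}-I\|\le2a/(1-2a)$, it follows that $|\theta_n-1|\le3a$. ∎

### 4.5. The true residual: proof of Theorem 2

*Parts (a) and (d).* Lemma 3 gives $\|\bar r_{n_0}\|\preceq a^{2n_0}$. Thus $\|\bar r_{n_0}\|$ is at most $\epsilon^{\gamma-3\nu}$ in case (a) and at most $\epsilon$ in case (d). By (17) the residual gap is $O(\epsilon\log(1/\epsilon))$.

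*Part (b), upper bound.* The zeros of $\pi_n$ are the eigenvalues of the form $\bar L(\lambda F^2)$ relative to $\bar L(F^2)$, on polynomials of degree less than $n$. By (21) and $m>0$ they lie in $(0,1+a]$. On the hyperplane $F(0)=0$ the quotient of the two forms is at least $1-a$. By the min–max principle, at most one zero lies below $1-a$. Hence
$$\|R_n(A)\|\lesssim(3a)^n(5a)^n .$$
Together with (16), (17) and (20), this gives
$$\|b-A\bar x_n\|\preceq(a^{2n}+\epsilon)\,\Gamma_n\asymp\epsilon^{\phi(\rho)}.$$

*Part (b), lower bound.* By (15) and (20),
$$\|b-A\bar x_n\|\succeq\max\{\epsilon^{\gamma\rho},\epsilon^{1-(1-\gamma)\rho}\}\ge\epsilon^\gamma.\tag{23}$$
It remains to obtain $\epsilon^{2-\rho}$ for $\rho>1$. We repeat the last step in the proof of Theorem 1, now with rounding errors.

Let $B_i=\bar\beta_1\cdots\bar\beta_i$. By (19), $B_i=(1+o(1))h_i\tau_i\tau_{i-1}$, and so $\epsilon V_i\Gamma_i/B_i\preceq\zeta$. Equations (2) and (18) give
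$$\langle\bar q_i\rangle=O(\epsilon V_i\Gamma_i\bar\alpha_i),\qquad \langle\bar r_i-\bar\beta_i\bar\omega_{i-1}\bar s_{i-1}\rangle=O(\epsilon V_i\Gamma_i).$$
The quotient $\langle\bar p_i\rangle/B_i$ therefore changes by $O(\epsilon^\nu)$ per step and remains $1+o(1)$. It follows that
$$\langle\bar x_{i+1}-\bar x_i\rangle=(1+o(1))\,\alpha_ih_i\tau_i^2+O(\epsilon|\langle\bar x_i\rangle|).$$

By (14), $m^2/h_i\le h_i\tau_i^2\le2h_i+8m^2/h_i$. The sum of these terms over $i<n_1$ is bounded, so $\langle\bar x_i\rangle=O(1)$. For $n>k:=\lfloor n_*\rfloor$ we obtain
$$\langle\bar x_n-\bar x_k\rangle\ge\frac{m^2}{2h_{n-1}}-O(n\epsilon),\qquad \frac{m^2}{h_{n-1}}\asymp\epsilon^{2-\rho}.$$
The upper bound already proved gives $\|x-\bar x_k\|\preceq\epsilon^\gamma$. Using (23),
$$\epsilon^{2-\rho}\preceq\|b-A\bar x_n\|+\epsilon^\gamma\preceq\|b-A\bar x_n\|.$$
Thus $\|b-A\bar x_n\|\asymp\epsilon^{\phi(\rho)}$, which proves (b).

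*Part (c).* In the run (9), Theorem 1 gives (19) without error terms, and $A\bar q_n-\bar y_n=\epsilon Ae_1$. The argument for $\theta_n$ in Lemma 5 therefore applies for all $n\le2n_*+1$. So (20) and (23) hold in this range.

For larger $n$ we use (11). It depends only on $L$, and thus holds here because of the diagonal similarity to a symmetric positive definite matrix. By (14), $K_{n-1}\succeq\epsilon^{-2}$ for $2n_*\le n\le N$. Hence $\|b-A\bar x_n\|\ge\epsilon^{2\nu}$ for these $n$. As in Corollary 1, the run has no iterate beyond $n=N$. ∎

### 4.6. Round-to-nearest arithmetic

Part (b) does not require adversarial rounding errors.

**Proposition 1.** *Consider binary round-to-nearest arithmetic with $P$ significant bits and unbounded exponent range, so that $\epsilon=2^{-P}$. Let $a=2^{-k}$ and $c=\mathrm{fl}(2^{-l}/3)$, where the integer $l$ is chosen so that (12) holds and $P+k+l$ is even. For small $a$ and large $P$,*
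$$|\langle\Delta^w_1\rangle-2\epsilon|\le Ca\epsilon .$$
*In particular, Theorem 2(b) applies.*

*Proof.* Such an $l$ exists because (12) allows $\sigma$ to vary by a factor of $8$. The quantities $w_0=s_0=e_1-ae_2$, $\alpha_0=1$ and $q_0=ae_2$ are computed exactly, and
$$\bar z_0=\bar t_0=\mathrm{fl}(1+\sigma)\,e_1-2ae_2+a^2e_3,\qquad \langle\bar v_0\rangle=\mathrm{fl}\big(\mathrm{fl}(1+\sigma)+2\sigma\big).$$
Let $\delta_t$ and $\delta_v$ be the absolute errors, with sign, of these two additions. Every other inexact vector operation leading to $\bar r_1$ and $\bar w_1$ has a result of size at most $Ca$. Up to an error of norm $Ca\epsilon$,
$$\Delta^w_1=(Aq_0-\bar y_0)+\bar\omega_0(\bar t_0-\bar v_0-A\bar y_0)=\big(\delta_t+\bar\omega_0(\delta_t-\delta_v)\big)e_1 .$$

Floating point numbers in $[1,2)$ have spacing $2\epsilon$. Since $P-1-k-l$ is odd, the fractional parts of $\sigma/(2\epsilon)$ and $2\sigma/(2\epsilon)$ are within $2\sigma$ of $2/3$ and $1/3$. Hence $\delta_t=2\epsilon/3$ and $\delta_v=-2\epsilon/3$, up to $C\sigma\epsilon$. The claim follows from $|\bar\omega_0-1|\le Ca$. ∎

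In this arithmetic the true residual falls to about $\epsilon^\gamma$ at iteration $n_*$. Near iteration $(1+\gamma)n_*$ it has risen to about $\epsilon^{\min\{\gamma^2,\,1-\gamma\}}$. For $\gamma$ close to one, p-BiCGStab first obtains almost all digits and then loses almost all of them again.

## 5. Improving attainable accuracy by changing the dot-products

By (16), the vector $g$ contaminates $\bar r_i$ but not $\bar w_i$ or $\bar z_i$. This suggests computing $\alpha_i$ and $\beta_i$ from the latter two vectors only. Compute $\tilde r=A^Tr_0$ once, keep (1), (3) and $\omega_i$, and set
$$\alpha_i=\frac{(r_0,w_i)}{(\tilde r,w_i)+\beta_i(r_0,z_{i-1})-\beta_i\omega_{i-1}(\tilde r,z_{i-1})},\qquad \beta_{i+1}=\frac{\alpha_i}{\omega_i}\,\frac{(r_0,w_{i+1})}{(r_0,w_i)}.\tag{24}$$
The work per iteration and the overlap of communication are unchanged. The extra cost is one transposed product at the start and one stored vector.

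In exact arithmetic this is BiCGStab with shadow residual $A^Tr_0$, the BiCR-based variant of Abe and Sleijpen [15]. What matters here is the way it is evaluated: $(\tilde r,r_i)$ is computed as $(r_0,w_i)$, and $(\tilde r,s_i)$ as $(r_0,z_i)$.

**Theorem 3.** *In the setting of Theorem 2 let $\gamma>1/2$. Every run of the variant (24) reaches an index $n\le(1/\gamma+\eta)n_*$ with $\|\bar y_n\|\le\epsilon\log(1/\epsilon)$. At the first such index,*
$$\|b-A\,\mathrm{fl}(\bar x_n+\bar\alpha_n\bar p_n)\|=O(\epsilon\log(1/\epsilon)).$$

*Proof.* Take $n_0=n_1$ as in case (d), and repeat the induction of Lemma 5 until the stopping test is met. Before that point $V_i\Gamma_i\gtrsim\|\bar y_i\|>\epsilon\log(1/\epsilon)$, so Lemma 3 applies.

With (24), relation (18) holds with $\bar w_i,\bar z_i$ in place of $\bar r_i,\bar s_i$, and with $i+1$ in place of $i$ in its relative error. By the second line of (16), Lemma 4 and (21) then hold with $L_m$ replaced by
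$$L'(F)=L(\lambda F).$$
This positive functional has $L'(1)=1$ and no mass at the origin. By Lemma 1 its scalars satisfy $|d_i'-1|\le2\sqrt\sigma\le a/2$ and $d_i'f_i'=\sigma d_{i+1}/d_i\le2\sigma$. The computed $\bar d_i,\bar f_i$ agree with them up to factors $1+O(\epsilon^\nu)$, and so satisfy (B).

By (22), $\|A\bar q_i-\bar y_i\|\lesssim\epsilon$, which is $o(\|\bar y_i\|)$ before the stop. This gives the bound on $\theta_i$ as before.

The test is met at the latest at $n_0$, where $\|\bar y_{n_0}\|\lesssim V_{n_0}\Gamma_{n_0}\le\epsilon$. At the stopping index, (22) gives $\|\bar q_n\|\lesssim\epsilon\log(1/\epsilon)$. The true residual of the returned vector is $\bar q_n+\Delta^r_n-\bar\alpha_n\Delta^s_n+O(\epsilon)$, and (17) completes the proof. ∎

The variant has the same gap recurrences (5) as p-BiCGStab. On these problems, the loss of a power of $\epsilon$ therefore comes from the feedback of the gap into the coefficients.

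## 6. Conclusions

In p-BiCGStab the gap $\Delta^w_i$ acts as a component of the residual with eigenvalue zero, and the dot-products with $r_0$ give it a weight of order $\epsilon$. With one inexact product this yields closed formulas for the coefficients, and a growing lower bound on the true residual for every symmetric positive definite system. With all rounding errors present, it yields a worst-case attainable accuracy of about $\epsilon^\gamma$ on the well-conditioned systems (12).

The results of Sections 4 and 5 are asymptotic. Their constants have not been optimized, and no claim is made for a particular format such as double precision. For round-to-nearest arithmetic the residual history is determined only up to iteration $(1+\gamma-\eta)n_*$; the lower bound for all iterations concerns the run (9). The guarantees for classic BiCGStab and for the variant (24) require $\gamma>1/2$. No numerical experiments are reported, and the behavior of (24) on preconditioned application problems remains to be examined.
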